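\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\op}[1]{\Vert#1\Vert_{\mathrm{op}}}
\newcommand{\tp}{^{\mathrm T}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cI}{\mathcal I}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}

\title{Minimax Posterior Contraction for High-dimensional Time Series with a Stationary Directed Acyclic Graphical Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contemporaneous causal relations in a stationary Gaussian time series can be identified when the structural errors have different spectral densities. For a directed acyclic graph (DAG) with unknown ordering and unknown error variances, Roy, Roy and Ghosal gave a posterior consistency result, without a rate, assuming that all the error spectra are linearly independent. We determine the optimal rate, and we require only that the autocorrelations of \emph{adjacent} nodes differ. Suppose that the DAG has $p$ nodes and at most $s$ edges, the series has length $T$, and the gap along each edge is at least $\Delta$. We construct an immersion posterior for the edge weights that contracts in squared Frobenius norm at the rate
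\[
\frac{s\log(ep^2/s)}{T}+\frac{\min(s,p)}{T\Delta^2},
\]
and we prove a minimax lower bound that matches it up to a constant. The result holds under a growth condition which, for a fixed gap, says only that the rate tends to zero. It allows $p\gg T$ and needs no condition on degrees or on the smallest weight. The costs of finding the edges and of orienting them add rather than multiply. The reason is that the Cholesky factors of a well-conditioned $m\times m$ matrix, taken over all $m!$ orderings, form a set of local doubling dimension $O(m)$.
\end{abstract}

\section{Introduction}

A linear structural equation model (SEM) describes causal relations among $p$ variables by a weighted directed acyclic graph (DAG). With independent Gaussian observations and an unknown ordering of the variables, the weights are not identified, since every ordering reproduces the covariance matrix. They become identified if the errors are non-Gaussian \cite{lingam}, or if the error variances are equal or known \cite{peters,loh}.

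Serial dependence is another source of identification. Roy, Roy and Ghosal \cite{rrg} introduced a Bayesian method for the SEM whose errors are independent stationary processes with unknown spectral densities. They draw from a posterior that ignores the ordering, and they pass each draw through an immersion map to obtain a DAG. Their main theorem has two parts. Part (i) states that, when the error variances are known, the weights contract at the rate
\begin{equation}\label{eq:old}
\sqrt{p\,\tilde\epsilon_T},\qquad \tilde\epsilon_T=\max\{\sqrt{(p+s)/T},\,T^{-\alpha/(2\alpha+1)}\}\sqrt{\log T}.
\end{equation}
Here $T$ is the length of the series, $s$ is the number of edges and $\alpha$ is the smoothness of the spectra. This rate is never better than $p^{3/4}T^{-1/4}$. Part (ii) treats unknown variances. It assumes that the $p$ spectral densities are linearly independent, and it asserts consistency without a rate. Our aim is to replace part (ii) by a sharp result.

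Identification through distinct spectra goes back to second-order blind source separation \cite{tong,sobi,pham}, where all pairs of sources must be separated and the dimension is classically fixed. Changes of variance across environments play the same role in \cite{backshift}. For non-Gaussianity, it is known that acyclicity allows the conditions of source separation to be relaxed \cite{hoyer}. Among recent works, Rathod et al.\ \cite{rathod} study identification and sample size under pairwise distinct variance profiles, and Fang et al.\ \cite{fang} prove consistent graph recovery for time series chain graphs under a sparse plus low-rank structure.

Rates for DAGs have mostly been studied with independent data. Van de Geer and B\"uhlmann \cite{vdg} obtain a squared Frobenius error of order $s\log p/T$ for a representation of the true distribution, under conditions on the edge weights in all orderings. Gao et al.\ \cite{gao} find the optimal sample size for graph recovery with equal variances and weights bounded away from zero. Posterior rates are given in \cite{lee} for a known ordering, and rates involving $s+p$ appear in \cite{nazari}. Zhao \cite{zhao} studies how weak edges lengthen confidence intervals after causal discovery. We know of no earlier rate for the weights in the model of \cite{rrg} with unknown variances and growing dimension.

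The contributions of this paper are the following.
\begin{enumerate}
\item We give an immersion posterior with an explicit contraction rate when the ordering, the variances and the spectra are all unknown. The rate contains no term for estimating the $p$ variances or the $p$ spectra.
\item We replace linear independence of all spectra by separation along the true edges. Two spectral shapes suffice for any tree or bipartite graph.
\item We show that the rate is minimax in $(s,p,T)$ and in the spectral gap jointly, with no logarithmic loss. Knowledge of the variances does not improve it when the gap is at least $T^{-1/4}$.
\item We bound the local metric entropy of the Cholesky factors of a matrix over all orderings. This bound explains why the gap multiplies $\min(s,p)$ and not $s\log p$.
\end{enumerate}

Section~\ref{sec:method} describes the model and the immersion map, and Section~\ref{sec:prior} gives the likelihood and the prior. The results are stated in Section~\ref{sec:convergence}, and their limits are discussed in Section~\ref{sec:discussion}. All proofs are in the Appendix.

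\section{Orienting the DAG through an immersion posterior}
\label{sec:method}

We observe $Y_1,\ldots,Y_T\in\mathbb R^p$ from the model of \cite{rrg},
\begin{equation}\label{eq:SEM}
Y_t-W_0Y_t=D_0^{1/2}Z_t .
\end{equation}
The support $S_0$ of $W_0$ is the edge set of a DAG, and $D_0$ is diagonal with positive entries. The components of $(Z_t)$ are independent, centered, stationary Gaussian processes with unit variance. The $j$th has spectral density $f_j$ and autocorrelations $\rho_j(h)=(2\pi)^{-1}\int_{-\pi}^{\pi}f_j(\omega)\cos(h\omega)\,d\omega$. Put $B_0=D_0^{-1/2}(I-W_0)$ and $R_h=\Diag(\rho_1(h),\ldots,\rho_p(h))$. Then
\[
\Gamma_h:=\E(Y_tY_{t+h}\tp)=B_0^{-1}R_h(B_0^{-1})\tp,\qquad \Omega_0:=\Gamma_0^{-1}=B_0\tp B_0 .
\]

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius, or Euclidean, norm and inner product. An ordering $\pi$ assigns distinct ranks $\pi(j)$ to the nodes. The map $P_\pi$ keeps the entries $(i,j)$ of a matrix with $\pi(j)>\pi(i)$ and sets the others to zero. We call $B$ \emph{$\pi$-triangular} if $P_\pi B=0$. A positive definite $\Omega$ has a unique $\pi$-triangular Cholesky factor $B_\pi=B_\pi(\Omega)$ with positive diagonal and $B_\pi\tp B_\pi=\Omega$. We fix an ordering $\pi_0$ compatible with $S_0$, so that $B_0=B_{\pi_0}(\Omega_0)$. For a set $F$ of pairs, $H_F$ is the matrix $H$ with its entries outside $F$ set to zero.

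The construction starts from an elementary identity. The matrix $\Gamma_h\Omega_0=B_0^{-1}R_hB_0$ is a product of $\pi_0$-triangular matrices, and hence
\begin{equation}\label{eq:identity}
\rho_j(h)=(\Gamma_h\Omega_0)_{jj}.
\end{equation}
Thus the error autocorrelations of each node can be found before the ordering is known. We use them to decide which pairs of nodes carry information about the ordering.

Let $n=\lfloor T/3\rfloor$. Block 1 consists of the first $n$ observations and block 2 of the last $n$. Let $\hat\Gamma_h^{(b)}$ be the average of the $n-h$ products $Y_tY_{t+h}\tp$ within block $b$. The immersion map has two tuning parameters, a number of lags $K$ and a gap $\Delta$. We write $\rho_j=(\rho_j(1),\ldots,\rho_j(K))$.

\medskip
\noindent\textbf{Algorithm 1: immersion posterior samples for the DAG.}
\begin{description}
\item[Step 1.] Draw $(S,W,D)$ from the posterior of Section~\ref{sec:prior}, which uses block 1 only. Round the entries of $W$ and $D$ to the nearest multiples of $1/T$. Put $\Omega=(I-W)\tp D^{-1}(I-W)$ and $B_\pi=B_\pi(\Omega)$.
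\item[Step 2.] For $1\le h\le K$, let $\hat\rho_j(h)$ be $(\hat\Gamma_h^{(1)}\Omega)_{jj}$, rounded in the same way. Put
\[
F=\{(i,j):\|\hat\rho_i-\hat\rho_j\|\ge\Delta/3\},\qquad
g_{ij}=\frac{\hat\rho_j-\hat\rho_i}{\|\hat\rho_j-\hat\rho_i\|^2}\ \text{ on }F,\qquad g_{ij}=0\ \text{ off }F.
\]
\item[Step 3.] For orderings $\pi,\sigma$, define $V(\pi,\sigma)=(B_\pi B_\sigma^{-1})_F$ and
\begin{align*}
G_{ij}(\pi,\sigma)&=\sum_{h=1}^K g_{ij}(h)\Big\{(B_\pi\hat\Gamma_h^{(2)}B_\sigma\tp)_{ij}-\hat\rho_i(h)(B_\pi\hat\Gamma_0^{(2)}B_\sigma\tp)_{ij}\Big\},\\
J(\pi,\sigma)&=\langle G(\pi,\sigma),V(\pi,\sigma)\rangle-\tfrac12\|V(\pi,\sigma)\|^2 .
\end{align*}
Let $\hat\pi$ be any minimizer of $\max_\sigma J(\pi,\sigma)$.
\item[Step 4.] Return $W^*=I-\Diag(B_{\hat\pi})^{-1}B_{\hat\pi}$, where $\Diag(B)$ is the diagonal part of $B$.
\end{description}

The conditional law of $W^*$ given the data is the immersion posterior, denoted by $\Pi(\cdot\mid Y)$. Every sample is exactly acyclic. The rounding is a technical device for controlling the dependence between the blocks.

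The matrix $G$ compares lagged covariances of the residuals under two orderings. We shall show that the mean of $G(\pi,\pi_0)$ is close to $V(\pi,\pi_0)$, while the mean of $G(\pi_0,\sigma)$ is close to zero. So $J(\pi,\sigma)$ acts as a test of $\pi$ against $\sigma$. Building an estimator from pairwise tests is an idea of Le Cam and Birg\'e; see \cite{birge}.

\section{Likelihood and prior distribution}
\label{sec:prior}

\subsection{Likelihood}

Step 1 has to locate only the precision matrix. We therefore use the Whittle likelihood of block 1 with flat working spectra. Up to a constant, its logarithm is
\[
\ell(\Omega)=\frac n2\big\{\log\det\Omega-\tr(\Omega\hat\Gamma_0^{(1)})\big\},\qquad \Omega=(I-W)\tp D^{-1}(I-W).
\]
The true spectra are not assumed to be flat. All probabilities in our results refer to the exact law of \eqref{eq:SEM}.

\subsection{Prior distribution}

Let $\psi(k)=k\log(ep^2/k)$, with $\psi(0)=0$, and fix constants $\kappa\ge2$ and $a_0\ge2$. We use a complexity prior in the style of \cite{castillo},
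\begin{equation}\label{eq:prior}
\Pi(S,dW,dD)\ \propto\ n^{|S|/2}e^{-a_0\psi(|S|)}\,dW_S\,dD .
\end{equation}
Here $dW_S$ and $dD$ are Lebesgue measures on the free entries. The prior is restricted as follows.
\begin{itemize}
\item The edge set $S$ is acyclic, with any ordering, and $\psi(|S|)\le n/a_0$.
\item The matrix $W$ is supported on $S$, and the singular values of $I-W$ lie in $[1/(2\kappa),2\kappa]$.
\item The diagonal entries $d_1,\ldots,d_p$ of $D$ lie in $[1/(2\kappa),2\kappa]$.
\end{itemize}
The last two restrictions correspond to Conditions (P1) and (P2) of \cite{rrg}. The posterior in Step 1 is proportional to $e^{\ell(\Omega)}$ times \eqref{eq:prior}. Neither the prior nor Algorithm 1 uses the true sparsity or smoothness.

\section{Posterior contraction}
\label{sec:convergence}

Fix $\kappa\ge2$ and $\alpha\in(0,1]$. The quantities $p\ge2$, $1\le s\le\binom p2$, $K\ge1$ and $0<\Delta\le1/4$ may depend on $T$. Define
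\begin{equation}\label{eq:rate}
\epsilon_T^2=\frac{s\log(ep^2/s)}{T},\qquad r_T^2=\epsilon_T^2+\frac{s\wedge p}{T\Delta^2}.
\end{equation}

\noindent\underline{Conditions on the true distribution:}
\begin{description}
\item[(A1)] $W_0$ is acyclic with at most $s$ nonzero entries. The singular values of $I-W_0$ and the diagonal entries of $D_0$ lie in $[1/\kappa,\kappa]$.
\item[(A2)] For all $j$, $1/\kappa\le f_j\le\kappa$ and $|f_j(\omega)-f_j(\omega')|\le\kappa|\omega-\omega'|^\alpha$.
\item[(A3)] For every edge $(i,j)\in S_0$, $\sum_{h=1}^K\{\rho_i(h)-\rho_j(h)\}^2\ge\Delta^2$.
\item[(A4)] Growth: $K(\epsilon_T^2+T^{-2\alpha}\log T)/\Delta^2\to0$.
\end{description}

\noindent\underline{Condition on the prior:}
\begin{description}
\item[(P)] $a_0$ is a fixed constant that exceeds a threshold depending only on $\kappa$.
\end{description}
Let $\Theta_T$ be the set of parameters $(W_0,D_0,f_1,\ldots,f_p)$ that satisfy (A1)--(A3).

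\begin{theorem}[Contraction rate]\label{thm:upper}
Under {\rm(A4)} and {\rm(P)}, for every $M_T\to\infty$,
\[
\sup_{\Theta_T}\ \E\,\Pi\big(\|W^*-W_0\|>M_Tr_T\mid Y\big)\to0 .
\]
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
Under {\rm(A4)}, there is a constant $c>0$ such that, for all large $T$,
\[
\inf_{\hat W}\ \sup_{\Theta_T}\ \P\big(\|\hat W-W_0\|\ge c\,r_T\big)\ge1/8 .
\]
The infimum is over all estimators, including randomized ones such as posterior samples. Moreover:
\begin{itemize}
\item[{\rm(i)}] if $\Delta\ge T^{-1/4}$, the bound still holds when $D_0=I$ is known;
\item[{\rm(ii)}] without {\rm(A4)}, the bound holds with $r_T^2$ replaced by $(s\wedge p)\min\{1,(T\Delta^2)^{-1}\}$.
\end{itemize}
\end{theorem}

Condition (A3) follows from a gap between spectral densities. Suppose that $(2\pi)^{-1}\int(f_i-f_j)^2\ge4\Delta^2$ on every edge. By Parseval's identity, $\sum_{h\ge1}\{\rho_i(h)-\rho_j(h)\}^2\ge2\Delta^2$. By (A2) and Jackson's theorem, the lags beyond $K$ contribute $O(K^{-2\alpha})$. Hence (A3) holds with $K$ of order $\Delta^{-1/\alpha}$. For a fixed gap, (A4) then reduces to $\epsilon_T\to0$, and the minimax rate is $\epsilon_T$ however small $\alpha$ is.

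We now compare with Theorem 1 of \cite{rrg}. For a fixed true model, linear independence of the spectra implies (A3) for some fixed $K$ and $\Delta$. Consistency in part (ii) is then strengthened to the rate $T^{-1/2}$. If no valid $K$ and $\Delta$ are known, one may let $K\to\infty$ and $\Delta\to0$ slowly, losing only an arbitrarily slowly growing factor. When the model changes with $T$, Theorem~\ref{thm:lower}(ii) shows that the size of the gap must enter any uniform statement. We need neither the low-rank structure of the spectra nor the condition $\log p\lesssim\log T$ assumed in \cite{rrg}. Under the latter condition $\epsilon_T\lesssim\tilde\epsilon_T$. So with a fixed gap our rate also removes both the square root and the factor $p$ from \eqref{eq:old}, although the variances are unknown.

The usual perturbation bound for eigenvectors divides the whole estimation error by the gap, which suggests the rate $\epsilon_T/\Delta$. The true rate $r_T$ is of smaller order whenever $\Delta\to0$ and $p\to\infty$. A shrinking gap has no effect on the rate until $\Delta^2$ falls below $(s\wedge p)/\psi(s)$. This threshold is of order $1/\log p$ when $s\le p$, and of order $1/p$ when $s\asymp p^2$.

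Theorem~\ref{thm:upper} also gives graph recovery. If all nonzero weights exceed $2b_T$ in modulus and $r_T/b_T\to0$, thresholding $W^*$ at $b_T$ returns the true DAG with posterior probability tending to one.

Finally, the gap can be chosen from the data by Lepski's method \cite{lepski}. Fix $\Delta_0$. For each $l\ge0$ with $\Delta_l=2^l\Delta_0\le1/4$, let $W_l^*$ be the output of Algorithm 1 with gap $\Delta_l$, using the same draw in Step 1. Let $\hat m$ be the number of endpoints of edges in $S$. Put $\zeta=C_0\{(\hat m+4\log\log T)/T\}^{1/2}$, with $C_0$ the constant of Lemma~\ref{lem:order}. Let $\hat l$ be the largest $l$ such that $\|W_l^*-W_{l'}^*\|\le4\zeta/\Delta_{l'}$ for all $l'\le l$.

\begin{cor}[Unknown gap]\label{cor:adapt}
Assume {\rm(P)}, that {\rm(A4)} holds with $\Delta_0$ in place of $\Delta$, and that $s\wedge p\ge\log\log T$. Then the conclusion of Theorem~\ref{thm:upper} holds for $W^*_{\hat l}$, for every sequence $\Delta\in[\Delta_0,1/4]$.
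\end{cor}

\section{Discussion}
\label{sec:discussion}

We have found the minimax rate for the weights of a stationary Gaussian DAG with unknown ordering, variances and spectra. Its square is the sum of the usual cost of sparse estimation and an orientation cost of $1/(T\Delta^2)$ for each node that has an edge.

The result has three limits. First, the model and the loss are those of \cite{rrg}, but the prior, the working likelihood and the immersion map are different. We make no claim that their procedure attains $r_T$. Second, Step 3 optimizes over orderings and Step 1 assumes exact posterior samples, so we give no polynomial-time guarantee. Third, the upper bound needs (A4). It does not cover known variances with no spectral gap, a case included in part (i) of their theorem. For fixed $K$, $\alpha>1/2$ and $s\le p$, Condition (A4) is within a factor $\log(ep)$ of the condition $s/(T\Delta^2)\to0$, which is necessary for uniform consistency. For denser graphs the range of gaps left open is wider.

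\section*{Appendix}

Constants $c,C$ and those implied by $\asymp$ depend only on $\kappa$ and $\alpha$, unless a subscript shows otherwise. A matrix is \emph{well conditioned} if its singular values lie in $[1/C,C]$. The function $\psi$ is increasing on $[0,p^2]$, and for integers $k$ in this range
\begin{equation}\label{eq:psi}
k\le\psi(k),\qquad \binom{p^2}{k}\le e^{\psi(k)},\qquad (k\wedge p)\log(ep)\le\psi(k)\le2k\log(ep).
\end{equation}
In particular, $\sum_Se^{-2\psi(|S|)}\le2$, where the sum is over all edge sets.

Lemmas~\ref{lem:chol}--\ref{lem:doubling} are deterministic. The first is a standard perturbation bound.

\begin{lem}\label{lem:chol}
Let $B=D^{-1/2}(I-W)$ and $B'=D'^{-1/2}(I-W')$ be well conditioned and $\pi$-triangular for the same $\pi$, where $W,W'$ have zero diagonals and $D,D'$ are positive diagonal matrices. Then
\[
\|B\tp B-{B'}\tp B'\|\asymp\|B-B'\|\asymp\|W-W'\|+\|D-D'\|.
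\]
\end{lem}

\begin{proof}
The diagonal entries of $B$ and $B'$ are eigenvalues, so they lie in $[1/C,C]$. This gives the second relation. The bound $\|B\tp B-{B'}\tp B'\|\le C\|B-B'\|$ is immediate.

For the converse, let $\Omega(t)$ be the segment between the two Gram matrices, and let $B(t)=B_\pi(\Omega(t))$. These matrices are well conditioned. The matrix $L=\dot B(t)B(t)^{-1}$ is $\pi$-triangular, and differentiation gives $L+L\tp=(B(t)^{-1})\tp\dot\Omega B(t)^{-1}$. Hence $\|L\|\le\|L+L\tp\|\le C\|\dot\Omega\|$. Integrating over $t$ completes the proof.
\end{proof}

The next lemma shows that separation along the edges controls the whole factor.

\begin{lem}[Stable identifiability]\label{lem:stable}
Let $B_0$ and $\Omega$ be well conditioned, with $\|\Omega-\Omega_0\|\le\delta$. Let $F$ be a set of off-diagonal pairs such that
\begin{equation}\label{eq:cover}
\text{for every edge }(k,j)\in S_0\text{ and every node }i,\qquad (i,j)\in F\ \text{ or }\ (i,k)\in F.
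\end{equation}
With $B_\pi=B_\pi(\Omega)$, put $Q_\pi=B_\pi B_{\pi_0}^{-1}$, $v_\pi=\|(Q_\pi)_F\|$ and $t_\pi=\|B_\pi-B_{\pi_0}\|$. Then $\min(t_\pi,1)\le C(v_\pi+\delta)$ for every $\pi$.
\end{lem}

\begin{proof}
We may assume that $u=v_\pi+\delta$ is below a small constant. The matrix $Q=Q_\pi$ is orthogonal. Write
\[
B_\pi=(Q-Q_F)B_0+E,\qquad E=Q_FB_0+Q(B_{\pi_0}-B_0).
\]
Lemma~\ref{lem:chol} gives $\|E\|\le Cu$.

Let $(i,j)\notin F$. If $k\ne j$ and $(B_0)_{kj}\neq0$, then $(i,k)\in F$ by \eqref{eq:cover}, so $(Q-Q_F)_{ik}=0$. Therefore
\[
Q_{ij}(B_0)_{jj}=(B_\pi)_{ij}-E_{ij},\qquad (i,j)\notin F .
\]
Taking $i=j$ shows that $Q_{ii}>0$. Taking $\pi(j)>\pi(i)$, and using $\|Q_F\|\le u$ for the pairs in $F$, shows that $\|P_\pi Q\|\le Cu$.

Hence $L=Q-P_\pi Q$ is well conditioned and $\pi$-triangular, has positive diagonal, and satisfies $\|L\tp L-I\|\le Cu$. By Lemma~\ref{lem:chol}, $\|L-I\|\le Cu$. Thus $t_\pi\le C\|Q-I\|\le Cu$.
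\end{proof}

We turn to the entropy of the set of orderings. The following proof uses random sampling as in Dudley's packing bound \cite{dudley}, with a restriction to small sets as in shallow packing \cite{dutta}. It also uses the classical fact that an acyclic orientation is determined by its degree sequence.

\begin{lem}\label{lem:packing}
Let $H$ be an $m\times m$ matrix, $r>0$ and $0<\gamma<1$. The orderings with $\|P_\pi H\|\le r$ can be split into at most $e^{C_\gamma m}$ cells, within each of which $\|P_\pi H-P_{\pi'}H\|\le\gamma r$.
\end{lem}

\begin{proof}
It is enough to bound the size of a family of such orderings whose matrices $P_\pi H$ are pairwise more than $\gamma r/2$ apart. Choose an integer $a=a(\gamma)\ge1$ with $16\{2e(8a+1)\}^2<e^{a\gamma^2/4}$, and put $N_0=\{2e(8a+1)\}^m$. Suppose that there is such a family with $N=\lceil3N_0\rceil\le4N_0$ members.

Form a random set $R$ by including each pair $(i,j)$, $i\ne j$, independently with probability $1-\exp(-amH_{ij}^2/r^2)$. Let $R_\pi=\{(i,j)\in R:\pi(j)>\pi(i)\}$. For distinct members of the family,
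\[
\E|R_\pi|\le am,\qquad \P(R_\pi=R_{\pi'})=\exp\{-am\|P_\pi H-P_{\pi'}H\|^2/r^2\}\le e^{-am\gamma^2/4}.
\]
The probability that two of the sets coincide is thus less than $1/2$. By two applications of Markov's inequality, with probability at least $1/2$ at least half of the members have $|R_\pi|\le4am$. So some realization of $R$ has more than $N_0$ distinct sets $R_\pi$ of size at most $4am$.

Fix this realization. For $R'\subset R$, put $z(R')=\sum_{(i,j)\in R'}(e_j-e_i)\in\mathbb Z^m$, where the $e_j$ are the unit vectors. Among all subsets of $R$, the set $R_\pi$ is the unique maximizer of
\[
\sum_{(i,j)\in R'}\{\pi(j)-\pi(i)\}=\langle\pi,z(R')\rangle .
\]
Hence $z(R_{\pi'})=z(R_\pi)$ implies $R_{\pi'}=R_\pi$. The vectors $z(R_\pi)$ in question have $\ell_1$-norm at most $8am$. There are at most $2^m\binom{8am+m}{m}\le N_0$ such integer vectors, which is a contradiction.
\end{proof}

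\begin{lem}[Doubling dimension of Cholesky factors]\label{lem:doubling}
Let $\Omega$ be a well-conditioned positive definite $m\times m$ matrix. There are constants $r_0\in(0,1]$ and $C$, independent of $m$, with the following property. For every ordering $\sigma$ and $0<r\le r_0$, the set $\{B_\pi:\|B_\pi-B_\sigma\|\le r\}$ can be covered by $e^{Cm}$ sets of diameter at most $r/2$.
\end{lem}

\begin{proof}
Each ordering in question has $\|P_\pi B_\sigma\|=\|P_\pi(B_\sigma-B_\pi)\|\le r$. Split these orderings by Lemma~\ref{lem:packing} with $H=B_\sigma$, and put $\tilde B_\pi=B_\sigma-P_\pi B_\sigma$. Fix a cell, and let $\tilde B$ be one of its matrices $\tilde B_\pi$. Throughout the cell, $\|\tilde B_\pi-\tilde B\|\le\gamma r$.

For small $r_0$ the matrix $\tilde B$ is well conditioned. Since $\|\tilde B-B_\sigma\|\le r$, we can write
\[
\Omega=\tilde B\tp(I+H')\tilde B,\qquad H'\text{ symmetric},\qquad \|H'\|\le Cr .
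\]
The matrix $H'$ depends only on the cell. Let $L_\pi=H'-P_\pi H'-\frac12\Diag(H')$, so that $L_\pi$ is $\pi$-triangular and $L_\pi+L_\pi\tp=H'$.

The matrix $(I+L_\pi)\tilde B_\pi$ is well conditioned and $\pi$-triangular, with positive diagonal. Its Gram matrix is $\tilde B_\pi\tp(I+H'+L_\pi\tp L_\pi)\tilde B_\pi$, which is within $C(\gamma r+r^2)$ of $\Omega$. By Lemma~\ref{lem:chol},
\[
\|B_\pi-(I+L_\pi)\tilde B\|\le C(\gamma r+r^2).
\]
Split the cell again by Lemma~\ref{lem:packing}, now with the matrix $H'$ and radius $Cr$. Within each new cell $\|L_\pi-L_{\pi'}\|\le C\gamma r$, and so $\|B_\pi-B_{\pi'}\|\le C(\gamma+r_0)r$. Choose $\gamma$ and $r_0$ so that $C(\gamma+r_0)\le1/2$.
\end{proof}

The next two lemmas deal with serial dependence. By (A2), the covariance matrix of any stretch of a component of $(Z_t)$ has eigenvalues in $[1/\kappa,\kappa]$. With (A1), this shows that the covariance matrix of the stacked observations is well conditioned. By (A4), $K\le n/2$ for large $T$. Put
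\[
\phi(x)=\sqrt{x/n}+\sqrt K\,x/n,
\]
and note that $\phi(ax)\le a\phi(x)$ for $a\ge1$.

\begin{lem}\label{lem:conc}
For fixed matrices $A_0,\ldots,A_K$, either block $b$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
\Big|\sum_{h=0}^K\langle A_h,\hat\Gamma_h^{(b)}-\Gamma_h\rangle\Big|\le C\Big(\sum_{h=0}^K\|A_h\|^2\Big)^{1/2}\phi(x).
\]
If only one $A_h$ is nonzero, $\phi(x)$ may be replaced by $\sqrt{x/n}+x/n$.
\end{lem}

\begin{proof}
The Hanson--Wright inequality \cite{rv} states that, for a standard Gaussian vector $\xi$,
\[
\P\{|\xi\tp A\xi-\tr A|>C(\|A\|\sqrt x+\op{A}\,x)\}\le2e^{-x}.
\]
Our sum is a centered quadratic form in the stacked observations, whose matrix has the blocks $A_h/(n-h)$ in positions $(t,t+h)$. Its squared Frobenius norm is at most $2\sum_h\|A_h\|^2/n$, and its operator norm is at most $2\sum_h\|A_h\|/n$. Whitening the observations changes these bounds by a constant factor. The Cauchy--Schwarz inequality finishes the proof.
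\end{proof}

\begin{lem}\label{lem:split}
Let $\hat\theta$ be a function of block 1 and of independent randomization. Let $\theta$ range over $N$ of its possible values, and let $E_\theta$ be events determined by block 2. Then, for large $T$,
\[
\sum_\theta\P(\hat\theta=\theta,\ E_\theta)\le N^{\tau^2}\max_\theta\P(E_\theta)^{1/2},\qquad \tau=CT^{-\alpha}.
\]
\end{lem}

\begin{proof}
By Jackson's theorem, $f_j$ is uniformly within $Cn^{-\alpha}$ of a trigonometric polynomial of degree $n$. All lags between the blocks exceed $n$, so subtracting this polynomial from $f_j$ does not change the cross-covariance matrix of the two blocks of the $j$th error process. That matrix therefore has operator norm at most $Cn^{-\alpha}$. The error processes are independent and $f_j\ge1/\kappa$. Hence all canonical correlations between the two blocks are at most $\tau$.

We use Nelson's hypercontractive inequality \cite{nelson} in its two-function form. If $\xi,\xi'$ are jointly Gaussian vectors with all canonical correlations at most $\tau\le1$, then $\E\{u(\xi)u'(\xi')\}\le\|u(\xi)\|_{L_{1+\tau^2}}\|u'(\xi')\|_{L_2}$. Take $u=\P(\hat\theta=\theta\mid\text{block 1})\in[0,1]$, and let $u'$ be the indicator of $E_\theta$. This gives
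\[
\P(\hat\theta=\theta,\ E_\theta)\le\P(\hat\theta=\theta)^{1/(1+\tau^2)}\,\P(E_\theta)^{1/2}.
\]
By H\"older's inequality, the first factors sum to at most $N^{\tau^2/(1+\tau^2)}$.
\end{proof}

From now on $\P$ includes the randomness of the draw in Step 1. Let $\cI=\cI(S)$ be the set of endpoints of edges in $S\cup S_0$, and let $H_\cI$ denote the principal submatrix of $H$ on $\cI$. Both $\Omega$ and $\Omega_0$ are the direct sum of their block on $\cI$ and a diagonal matrix. For $M\ge1$, call the output of Steps 1 and 2 \emph{$M$-good} if
\begin{equation}\label{eq:good}
\psi(|S|)\le M\psi(s),\qquad \|(\Omega-\Omega_0)_\cI\|\le M\epsilon_T,\qquad \max_{j\in\cI}\|\hat\rho_j-\rho_j\|\le M\sqrt K\epsilon_T .
\end{equation}
By \eqref{eq:psi}, the first inequality implies $|S|\wedge p\le2M(s\wedge p)$. It therefore implies
\begin{equation}\label{eq:size}
|\cI|\le6M(s\wedge p),\qquad |\cI|\log(ep)\le6M\psi(s).
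\end{equation}

\begin{lem}[The posterior before immersion]\label{lem:first}
Under {\rm(A4)} and {\rm(P)},
\[
\lim_{M\to\infty}\limsup_{T\to\infty}\ \sup_{\Theta_T}\ \P(\text{the output is not $M$-good})=0.
\]
\end{lem}

\begin{proof}
We first consider the draw before rounding. Fix $y\ge1$. For $S$ in the support of the prior, put $k=|S|$, $m=|\cI|\le2(k+s)$ and $\Lambda=\psi(k)+\psi(s)+y$. For large $T$ we have $\Lambda\le2n/a_0$, and $S_0$ is in the support of the prior. The constants $c,C$ in this proof do not depend on $a_0$.

\emph{Likelihood bounds.} Let $S'$ be either $S$ or $S_0$, and let $(W,D)$ be allowed by the prior on $S'$. Then $\ell(\Omega)-\ell(\Omega_0)=\ell_\cI+\sum_{j\notin\cI}\ell_j(d_j)$, where the functions $\ell_j$ do not depend on $S'$. With all matrices restricted to $\cI$,
\[
\ell_\cI=-\frac n2\big\{\tr(\Omega\Gamma_0)-m-\log\det(\Omega\Gamma_0)\big\}-\frac n2\langle\Omega-\Omega_0,\hat\Gamma_0^{(1)}-\Gamma_0\rangle .
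\]
Put $t=\|(\Omega-\Omega_0)_\cI\|$. Since both matrices are well conditioned, the expression in braces is $\asymp t^2$.

Fix an ordering compatible with $S'$, and let $\bar B$ be the Cholesky factor of $(\Omega_0)_\cI$ in that ordering. Put $H=\{D^{-1/2}(I-W)\}_\cI-\bar B$. Then $\|H\|\asymp t$ by Lemma~\ref{lem:chol}, and
\[
(\Omega-\Omega_0)_\cI=H\tp\bar B+\bar B\tp H+H\tp H .
\]
The matrix $H$ lies in the span of $\bar B$ and the matrices supported on $S'$ and the diagonal. This is a fixed space of dimension at most $4(k+s)$. Its unit sphere has a $1/4$-net with at most $e^{9\Lambda}$ points. The supremum of the modulus of a linear or quadratic form on the sphere is at most twice its maximum on the net.

Apply Lemma~\ref{lem:conc} with $x=11\Lambda$ to $H\tp\bar B$ and $H\tp H$ at each point of the net, and take a union bound over $S$ and $S'$. With probability at least $1-Ce^{-y}$, the inner product in $\ell_\cI$ has modulus at most $C\sqrt{\Lambda/n}\,(t+t^2)$ for all these parameters. Since $\Lambda/n\le2/a_0$ and $a_0$ is large, on this event
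\begin{equation}\label{eq:lik}
-Cnt^2-C\Lambda\le\ell_\cI\le-cnt^2+C\Lambda .
\end{equation}

\emph{Posterior mass of one model.} By Lemma~\ref{lem:chol}, $t$ is at least a constant times the Euclidean distance from $(W_S,(d_j)_{j\in\cI})$ to a fixed point of $\mathbb R^{k+m}$. A Gaussian integral gives, for $z\ge0$,
\[
\int_{t\ge z}e^{\ell_\cI}\,dW_S\,dD_\cI\le n^{-(k+m)/2}e^{C\Lambda-cnz^2}.
\]
In the model $S_0$, integrate over the cube of side $n^{-1/2}$ centered at the true values of $(W_{S_0},(d_j)_{j\in\cI})$. Its squared radius is at most $3\Lambda/n\le6/a_0$. So the cube lies in the support of the prior, and $nt^2\le C\Lambda$ on it. By \eqref{eq:lik},
\[
\int e^{\ell_\cI}\,dW_{S_0}\,dD_\cI\ge n^{-(|S_0|+m)/2}e^{-C\Lambda}.
\]
Bound the normalizing constant of the posterior below by the contribution of $S_0$. The integrals over $d_j$, $j\notin\cI$, cancel. The powers of $n$ cancel against those in \eqref{eq:prior}. We obtain
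\[
\Pi(S,\ t\ge z\mid Y)\le\exp\{-(a_0-C)\psi(k)+(a_0+C)\psi(s)+Cy-cnz^2\}.
\]
Take $a_0\ge C+3$ and sum over $S$. For any $M_1\ge1$,
\[
\Pi\{\psi(|S|)>M_1\psi(s)\text{ or }t>M_1\epsilon_T\mid Y\}\le2e^{(a_0+C)\psi(s)+Cy}\big(e^{-M_1\psi(s)}+e^{-cM_1^2\psi(s)}\big).
\]
As $\psi(s)\ge1$, the exceptional probability and this bound are made arbitrarily small by choosing first $y$ and then $M_1$. Rounding changes $\Omega_\cI$ by at most $C\sqrt{k+m}/T\le C\epsilon_T$. This proves the first two parts of \eqref{eq:good}.

\emph{Autocorrelations.} For $j\in\cI$, the $j$th columns of $\Omega$ and $\Omega_0$ are supported on $\cI$. By \eqref{eq:identity},
\[
|\hat\rho_j(h)-\rho_j(h)|\le C\op{(\hat\Gamma_h^{(1)}-\Gamma_h)_\cI}+C\|(\Omega-\Omega_0)_\cI\|+1/T .
\]
Let $U_h$ be the maximum of this operator norm over all node sets of size at most $6M_1(s\wedge p)$. Using $1/4$-nets and \eqref{eq:psi}, $U_h$ is at most twice the largest modulus of $e^{CM_1\psi(s)}$ bilinear forms in unit vectors. Integrating the tail bound of Lemma~\ref{lem:conc} gives $\E U_h^2\le C_{M_1}\epsilon_T^2$. Markov's inequality for $\sum_{h=1}^KU_h^2$ now gives the third part of \eqref{eq:good}, with $M$ large enough.
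\end{proof}

Recall that $\hat m$ is the number of endpoints of edges in $S$.

\begin{lem}[The immersion map]\label{lem:order}
Assume {\rm(A4)}. There are constants $C_0$ and $C$ such that the following holds for every fixed $M\ge1$ and all large $T$. For every parameter in $\Theta_T$ and $1\le y\le M(s\wedge p)$,
\[
\P\Big\{\text{the output is $M$-good and }\ \|W^*-W_0\|>C_0\Big(M\epsilon_T+\frac1\Delta\sqrt{\frac{\hat m+y}{T}}\Big)\Big\}\le Ce^{-y/2}.
\]
\end{lem}

\begin{proof}
Each $B_\pi$ is the direct sum of its block on $\cI$ and a diagonal matrix that does not depend on $\pi$. So $V(\pi,\sigma)$, $W^*$ and $W_0$ vanish outside $\cI\times\cI$. The criterion $J$ and the possible values of $W^*$ depend on Steps 1 and 2 only through the label
\[
\theta=\big(S,\ W,\ (d_j,\hat\rho_j)_{j\in\cI}\big).
\]
Whether \eqref{eq:good} holds is also determined by $\theta$.

In parts (a)--(c) we fix a nonrandom $M$-good label, let block 2 have its marginal law, and restrict all matrices to $\cI$. Put
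\[
\delta=M\epsilon_T,\qquad \eta=\sqrt K\delta,\qquad x=y+2\Delta^2\psi(s),\qquad u=\phi(\hat m+x)/\Delta .
\]
By (A4), $\eta/\Delta\to0$. By \eqref{eq:size}, $\hat m\log(ep)+x\le C_M\psi(s)$, and $K\psi(s)/n\to0$. Hence
\begin{equation}\label{eq:u}
u\le C\Big(\epsilon_T+\frac1\Delta\sqrt{\frac{\hat m+y}{T}}\Big)\le C_M\,\epsilon_T/\Delta\to0 .
\end{equation}

For large $T$ we have $\eta\le\Delta/6$, so (A3) gives $\|\hat\rho_j-\hat\rho_k\|\ge2\Delta/3$ on every true edge. By the triangle inequality, $F$ satisfies \eqref{eq:cover}. We use Lemma~\ref{lem:stable} and its notation. Since $F$ is symmetric and $Q_\pi$ is orthogonal,
\[
V(\pi,\pi_0)=(Q_\pi)_F=V(\pi_0,\pi)\tp,
\]
and both matrices have norm $v_\pi$.

\emph{(a) The mean of $G$.} Let $X_\pi=B_\pi B_0^{-1}-I$. By Lemma~\ref{lem:chol}, $\|X_{\pi_0}\|\le C\delta$. Also $X_\pi=Q_\pi-I+Q_\pi X_{\pi_0}$. With Lemma~\ref{lem:stable}, this gives
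\begin{equation}\label{eq:X}
\|(X_\pi)_F-V(\pi,\pi_0)\|\le C\delta,\qquad \op{X_\pi}\le\min(2,Ct_\pi)+C\delta\le C(v_\pi+\delta).
\end{equation}
Write $\bar G=\E G$ and $\hat R_h=\Diag(\hat\rho_j(h):j\in\cI)$. We have $B_\pi\Gamma_hB_\sigma\tp=(I+X_\pi)R_h(I+X_\sigma)\tp$. For $(i,j)\in F$ we also have $i\ne j$ and $\langle g_{ij},\hat\rho_j-\hat\rho_i\rangle=1$. Hence
\begin{align*}
\bar G_{ij}(\pi,\sigma)&=\sum_k(I+X_\pi)_{ik}(I+X_\sigma)_{jk}\langle g_{ij},\rho_k-\hat\rho_i\rangle\\
&=(X_\pi)_{ij}+(X_\pi)_{ij}\langle g_{ij},\rho_j-\hat\rho_j\rangle+(X_\sigma)_{ji}\langle g_{ij},\rho_i-\hat\rho_i\rangle\\
&\qquad+\sum_{h=1}^Kg_{ij}(h)\big\{(X_\pi R_h-\hat R_hX_\pi)X_\sigma\tp\big\}_{ij}.
\end{align*}
Since $\|g_{ij}\|\le3/\Delta$, $\op{R_h}\le1$ and $\op{\hat R_h}\le2$, the Cauchy--Schwarz inequality gives
\begin{align*}
\|\bar G(\pi,\sigma)-(X_\pi)_F\|&\le\frac{3\eta}{\Delta}\big(\|(X_\pi)_F\|+\|(X_\sigma)_F\|\big)\\
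&\qquad+\frac{9\sqrt K}{\Delta}\min\big(\op{X_\pi}\|X_\sigma\|,\ \|X_\pi\|\op{X_\sigma}\big).
\end{align*}
For the pairs $(\pi,\pi_0)$ and $(\pi_0,\pi)$, the right side is at most $C(\eta/\Delta)(v_\pi+\delta)$ by \eqref{eq:X}. So for large $T$ and every $\pi$,
\begin{equation}\label{eq:bias}
\|\bar G(\pi,\pi_0)-V(\pi,\pi_0)\|\le v_\pi/8+C\delta,\qquad \|\bar G(\pi_0,\pi)\|\le v_\pi/8+C\delta .
\end{equation}

\emph{(b) The fluctuation of $G$.} Let $\xi_\pi$ denote $\langle G-\bar G,V\rangle$ evaluated either at $(\pi,\pi_0)$ or at $(\pi_0,\pi)$. The argument is the same for the two choices. We claim that, with probability at least $1-Ce^{-x}$,
\begin{equation}\label{eq:noise}
|\xi_\pi|\le v_\pi^2/8+C(\delta^2+u^2)\quad\text{for all }\pi .
\end{equation}

Define $A_h(V)_{ij}=g_{ij}(h)V_{ij}$ for $h\ge1$, and $A_0(V)_{ij}=-\langle g_{ij},\hat\rho_i\rangle V_{ij}$. At a pair $(\pi,\sigma)$,
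\[
\langle G-\bar G,V\rangle=\sum_{h=0}^K\big\langle B_\pi\tp A_h(V)B_\sigma,\ \hat\Gamma_h^{(2)}-\Gamma_h\big\rangle .
\]
By Parseval's identity, $\|\hat\rho_i\|\le\|\rho_i\|+\eta\le C$. Hence the linear maps $A_h$ satisfy $\sum_h\|A_h(V)\|^2\le C\|V\|^2/\Delta^2$. Further, $\|(Q_\pi-Q_{\pi'})_F\|\le C\|B_\pi-B_{\pi'}\|$, and $v_\pi\le Ct_\pi$. By Lemma~\ref{lem:conc}, each of the following bounds holds with probability at least $1-2e^{-z}$ for fixed $\pi,\pi'$:
\begin{align}
|\xi_\pi|&\le Cv_\pi\phi(z)/\Delta,\label{eq:single}\\
|\xi_\pi-\xi_{\pi'}|&\le C\|B_\pi-B_{\pi'}\|\,\phi(z)/\Delta\qquad\text{if }t_\pi,t_{\pi'}\le1 .\label{eq:increment}
\end{align}
The variable $\xi_\pi$ depends on $\pi$ only through $B_\pi$, and only an $\hat m\times\hat m$ block of $B_\pi$ varies with $\pi$. So there are at most $\hat m!$ distinct factors, and Lemma~\ref{lem:doubling} applies in dimension $\hat m$. If $\hat m=0$, then $\xi_\pi=0$ and the claim is trivial.

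Suppose first that $t_\pi>r_0$. Then $v_\pi\ge c$ by Lemma~\ref{lem:stable}. Apply \eqref{eq:single} to all factors with $z=\log\hat m!+x\le C_M\psi(s)$. With probability at least $1-2e^{-x}$, all these orderings satisfy $|\xi_\pi|\le C_Mv_\pi\epsilon_T/\Delta\le v_\pi^2/8$, for large $T$.

For the remaining orderings we use chaining. Let $r\le r_0$ and $z\ge1$. Repeated use of Lemma~\ref{lem:doubling} gives nested partitions of $\{B_\pi:t_\pi\le r\}$. At level $l\ge1$ there are at most $e^{C\hat ml}$ cells, each of diameter at most $2^{-l}r$. Choose a representative of each cell, and take $B_{\pi_0}$ at level zero, where $\xi_{\pi_0}=0$. A representative at level $l$ is within $2^{1-l}r$ of that of its parent cell. Apply \eqref{eq:increment} to each such link, with $(C\hat m+1)l+z$ in place of $z$. The set of factors is finite, so summing along the links gives
\[
\max_{t_\pi\le r}|\xi_\pi|\le\frac{Cr}{\Delta}\sum_{l\ge1}l2^{-l}\phi(\hat m+z)\le\frac{Cr}{\Delta}\phi(\hat m+z)
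\]
with probability at least $1-Ce^{-z}$.

Use this bound with $r=\min(2^ku,r_0)$ and $z=x+k$, for all integers $k\ge0$. The total exceptional probability is at most $Ce^{-x}$. Given $\pi$ with $t_\pi\le r_0$, take the least $k\ge0$ with $t_\pi\le2^ku$. Then $4^ku^2\le u^2+4t_\pi^2$, and for any fixed $\gamma>0$,
\[
|\xi_\pi|\le C(1+k)2^ku^2\le\gamma t_\pi^2+C_\gamma u^2 .
\]
Lemma~\ref{lem:stable} gives $t_\pi\le C(v_\pi+\delta)$. Choosing $\gamma$ small proves \eqref{eq:noise}.

\emph{(c) The selected ordering.} By \eqref{eq:bias} and \eqref{eq:noise}, every $\pi$ satisfies
\[
J(\pi,\pi_0)\ge v_\pi^2/8-C(\delta^2+u^2),\qquad J(\pi_0,\pi)\le C(\delta^2+u^2).
\]
The definition of $\hat\pi$ gives $J(\hat\pi,\pi_0)\le\max_\sigma J(\pi_0,\sigma)$. Hence $v_{\hat\pi}\le C(\delta+u)$. This tends to zero, so Lemma~\ref{lem:stable} yields $t_{\hat\pi}\le C(\delta+u)$. The diagonal entries of $B_{\hat\pi}$ and $B_0$ lie in $[1/C,C]$, and their operator norms are bounded. Therefore
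\[
\|W^*-W_0\|\le C\|B_{\hat\pi}-B_0\|\le C(\delta+u).
\]
By \eqref{eq:u}, this is the required bound. It holds outside an event $E_\theta$ of block 2 with $\P(E_\theta)\le Ce^{-x}$.

\emph{(d) The random label.} By \eqref{eq:psi}, an $M$-good label has at most $e^{C_M\psi(s)}$ possible edge sets. Given $S$, it has $|S|+(K+1)|\cI|\le C_MK\psi(s)$ numerical entries. Each is bounded and is a multiple of $1/T$. So the number $N$ of $M$-good labels satisfies $\log N\le C_MK\psi(s)\log T$. By (A4), $\tau^2\log N\le\Delta^2\psi(s)$ for large $T$. Lemma~\ref{lem:split} bounds the probability in the statement by
\[
e^{\Delta^2\psi(s)}(Ce^{-x})^{1/2}\le Ce^{-y/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:order} with $y=M$. For an $M$-good output, \eqref{eq:size} shows that the threshold in that lemma is at most $C_Mr_T$. Hence, for large $T$,
\[
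\E\,\Pi(\|W^*-W_0\|>M_Tr_T\mid Y)\le\P(\text{the output is not $M$-good})+Ce^{-M/2}.
\]
Take the supremum over $\Theta_T$, let $T\to\infty$, and then let $M\to\infty$ using Lemma~\ref{lem:first}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use only the spectral densities $f^{(0)}=1$ and $f^{(1)}(\omega)=1+2\Delta\cos\omega$. They satisfy (A2), and their autocorrelations at lag one differ by $\Delta$. It is enough to obtain each of the two terms of $r_T^2$ separately. We use the lemmas of Assouad and Fano in their standard forms \cite{tsybakov}.

\emph{The orientation term.} Form $q=\min(s,\lfloor p/2\rfloor)\ge(s\wedge p)/3$ disjoint pairs of nodes. Let the other nodes be isolated white noise. In each pair, give the errors $Z,Z'$ the spectra $f^{(0)},f^{(1)}$. With $0<b\le1/2$ and $d=1-b^2$, let the pair follow one of the two models
\[
Y=Z,\quad Y'=bY+\sqrt d\,Z',\qquad\text{or}\qquad Y'=Z',\quad Y=bY'+\sqrt d\,Z .
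\]
The resulting parameters, indexed by $\nu\in\{0,1\}^q$, belong to $\Theta_T$. They satisfy $\|W_\nu-W_{\nu'}\|^2=2b^2\|\nu-\nu'\|^2$. The spectral density matrices of the two models differ by
\[
(f^{(0)}-f^{(1)})\begin{pmatrix}b^2&b\\ b&b^2\end{pmatrix}.
\]
So their $2T\times2T$ covariance matrices are at squared Frobenius distance at most $8T\Delta^2b^2$. These matrices are well conditioned, and hence the Kullback--Leibler divergence is at most $CT\Delta^2b^2$.

Take $b^2=c\min\{1,(T\Delta^2)^{-1}\}$ with $c$ small. By Pinsker's inequality, the laws at neighboring indices are within $1/2$ in total variation. Given $\hat W$, let $W_{\hat\nu}$ be the member of the family nearest to it. Assouad's lemma gives a $\nu$ with $\E_\nu\|\hat\nu-\nu\|^2\ge q/4$. Since $\|\hat\nu-\nu\|^2\le q$, we have $\|\hat\nu-\nu\|^2\ge q/8$ with probability at least $1/8$. On that event,
\[
\|\hat W-W_\nu\|^2\ge\tfrac14\|W_{\hat\nu}-W_\nu\|^2\ge qb^2/16 .
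\]
This proves (ii). It also gives the second term of $r_T^2$, because $T\Delta^2\to\infty$ under (A4).

For (i), take $d=1$ instead. Each spectral density matrix changes by $O(b^2)$, so the divergence is at most $CT(\Delta^2b^2+b^4)$. If $\Delta\ge T^{-1/4}$, then $b\le\Delta$, and the argument is unchanged.

\emph{The sparsity term.} If $\psi(s)$ is below any fixed constant, this term is dominated by the one just obtained. So we may assume that $\psi(s)$, and with it $p^2$, exceeds a large constant. Split the nodes into groups of sizes $\lfloor p/2\rfloor$ and $\lceil p/2\rceil$. Give the first group the spectrum $f^{(1)}$ and the second $f^{(0)}$, and let $D_0=I$. There are $p_1\ge p^2/5$ possible edges from the first group to the second. Put $k=\lceil s/20\rceil\le p_1/4$.

By the sparse Varshamov--Gilbert bound \cite[Lemma 4.10]{massart}, there is a family of $k$-subsets of these edges with pairwise symmetric differences of size at least $k/2$, and with log-cardinality at least $ck\log(p_1/k)\ge c'\psi(s)$. Give each chosen edge the weight $b$, where $kb^2=c_1\epsilon_T^2$. Then $\op{W}\le\|W\|\le1/2$ for large $T$, so these parameters belong to $\Theta_T$. Distinct members are at squared distance at least $c_1\epsilon_T^2/2$.

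Conditioning on the first group shows that the divergence between two members is $T\|W-W'\|^2/2\le c_1\psi(s)$. For small $c_1$, Fano's lemma gives an error probability of at least $1/2$ for identifying the member. This yields the first term of $r_T^2$, with $D_0=I$ known.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Fix $M\ge4$, and put $a=C_0M\epsilon_T$ and $y=4\log\log T$. Condition \eqref{eq:good} does not involve the gap. Condition (A4) holds uniformly over the grid, which has at most $\log T$ points for large $T$. Condition (A3) holds for each $\Delta_l\le\Delta$. By Lemma~\ref{lem:order}, outside an event of probability at most $C/\log T$, an $M$-good output satisfies
\[
\|W_l^*-W_0\|\le a+\zeta/\Delta_l\qquad\text{whenever }\Delta_l\le\Delta .
\]
Let $l_*$ be the largest $l$ with $\Delta_l\le\min(\Delta,\zeta/a)$, and put $l_*=0$ if there is none. In either case, $\zeta/\Delta_{l_*}\le2\max(a,\zeta/\Delta)$. By the triangle inequality, $l_*$ meets the condition that defines $\hat l$. Hence $\hat l\ge l_*$, and
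\[
\|W^*_{\hat l}-W_0\|\le a+5\zeta/\Delta_{l_*}\le11a+10\zeta/\Delta\le C_Mr_T .
\]
The conclusion follows from Lemma~\ref{lem:first}, as in the proof of Theorem~\ref{thm:upper}.
\end{proof}

\end{document}
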